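# Sharp Convergence of the Neural Tangent Kernel for Finite Ensembles of Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A *soft tree* is a decision tree with differentiable splits. Kanoh and Sugiyama showed that the *Neural Tangent Kernel* (NTK) of infinitely many soft trees depends on the architecture only through the number of leaves at each depth. We determine the expected error of this limit for every architecture and every finite number $M$ of trees, up to constant factors that depend only on the decision function. The error depends on where the paths to different leaves separate, which the leaf counts do not record. In particular, two architectures can have the same limiting NTK although a bounded number of trees suffices for one and the other needs exponentially many in the depth. This gap appears both in the kernel and in training. For perfect binary trees, the relative error is $O(M^{-1/3})$ uniformly in the depth. We find the exact rate for each decision function and show that $1/3$ is the best exponent valid for all of them.

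## 1 Introduction

Designing a tree ensemble requires choosing the shape of the trees and their number. For soft trees, the NTK [1] makes the first choice accessible to analysis. Kanoh and Sugiyama derived the limiting NTK for perfect binary and oblivious trees [2], then for arbitrary architectures [3], and later for axis-aligned splits [4]. The main theorem of [3] implies that architectures with equal leaf counts at every depth are equivalent in infinite ensembles.

These results fix the architecture and let $M\to\infty$. Iwazaki and Suzumura [5] obtained finite-ensemble upper bounds for perfect binary trees, with constants that depend on the depth. Neither approach determines how many trees a given architecture needs, or whether equivalent architectures need comparable numbers.

In this paper, we strengthen the main theorem of [3] to a two-sided estimate that holds uniformly over all architectures and all $M$. Our contributions are the following.

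- **The finite-ensemble error is determined for every architecture.**

  The error is described by a random walk evaluated at the depths of common ancestors of leaves (Theorem 2). This gives a necessary and sufficient condition for convergence when the architecture grows with $M$ (Corollary 1), and an explicit threshold for $\log M$ (Theorem 3). We also control the kernel throughout training, with constants independent of the architecture (Theorem 4).

- **Perfect binary trees converge uniformly in the depth, at a rate with a phase transition.**

  The exponent is $1/2$ for sufficiently soft splits and tends to $1/3$ as the splits become hard (Proposition 1).

- **Architectures with the same limiting NTK can need exponentially different numbers of trees.**

  This can be caused by parameter sharing (Proposition 2), or by rearranging the leaves without any sharing (Proposition 3).

## 2 Preliminary

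We recall the model and the limit theorem of [3].

### 2.1 Soft Trees

An *architecture* is a finite rooted tree of depth $D\ge1$ in which each internal node has a left child, a right child, or both. Allowing a single child includes the rule sets of [3], which are paths.

We write $o$ for the root and $|v|$ for the depth of a node $v$. The relation $u\preceq v$ means that $u$ is $v$ or an ancestor of $v$. The letter $n$ always denotes an internal node, and $\ell$ a leaf. The path to $\ell$ is $\ell_0=o,\ell_1,\dots,\ell_{|\ell|}=\ell$. The deepest common ancestor of two leaves is $\ell\wedge\ell'$, with $\ell\wedge\ell=\ell$.

The decision function $\sigma:\mathbb R\to[0,1]$ is Lipschitz, with $\sigma(-p)=1-\sigma(p)$ and $\sigma(p)\to1$ as $p\to\infty$. Its derivative is $\dot\sigma$. Examples are the logistic function, two-class sparsemax, and the scaled error function $\frac12+\frac12\operatorname{erf}(\alpha p)$. All inputs have unit norm.

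For a child $v$ of $n$ in tree $m$, put $s_{m,v}(x)=\sigma(\pm w_{m,n}^\top x)$, with the plus sign for the left child. The model is

$$
\mu_{m,v}(x)=\prod_{o\prec u\preceq v}s_{m,u}(x),\qquad
f_m(x)=\sum_\ell\pi_{m,\ell}\,\mu_{m,\ell}(x),\qquad
f(x)=\frac1{\sqrt M}\sum_{m=1}^Mf_m(x).
$$

All coordinates of $w$ and $\pi$ are initialized as independent standard Gaussians.

### 2.2 Neural Tangent Kernel

The NTK at training time $\tau$ is $\widehat\Theta_\tau(x,x')=\langle\nabla f(x),\nabla f(x')\rangle$, where the gradient is taken in $(w,\pi)$. For a standard Gaussian vector $u$, let

$$
\mathcal T(x,x')=\mathbb E[\sigma(u^\top x)\sigma(u^\top x')],\qquad
\dot{\mathcal T}(x,x')=\mathbb E[\dot\sigma(u^\top x)\dot\sigma(u^\top x')].
$$

**Theorem 1** ([3, Theorems 2 and 3]). *Fix an architecture with $\mathcal Q(d)$ leaves at depth $d$. As $M\to\infty$, $\widehat\Theta_0(x,x')$ converges in probability to*

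$$
\Theta(x,x')=\sum_{d=1}^D\mathcal Q(d)\Big(d\,x^\top x'\,\dot{\mathcal T}(x,x')\,\mathcal T(x,x')^{d-1}+\mathcal T(x,x')^d\Big).
$$

Averaging over $\pi$ and then over the independent nodes of each path gives $\Theta=\mathbb E\widehat\Theta_0$ for all our architectures.

Let $g$ be a standard Gaussian scalar, $t=\mathbb E\sigma(g)^2\in(\frac14,\frac12)$, and $\dot t=\mathbb E\dot\sigma(g)^2>0$. The diagonal of the limiting kernel is

$$
\theta=\Theta(x,x)=\sum_\ell\theta_{|\ell|},\qquad \theta_d=t^d+d\,t^{d-1}\dot t .
$$

Since $\theta$ can be exponentially small in $D$, we measure the error relative to it:

$$
\mathrm{Err}_M=\frac1\theta\,\sup_{x,x'}\mathbb E\big|\widehat\Theta_0(x,x')-\Theta(x,x')\big|.
$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\sigma$, and $\asymp$ means equality up to such factors.

## 3 Theoretical Results

We treat the kernel at initialization in Section 3.1 and during training in Section 3.2. Proofs are in the Appendix.

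### 3.1 Error of the NTK for Arbitrary Architectures

The share of $\theta$ contributed by the leaves below $v$ is

$$
a(v)=\frac1\theta\sum_{\ell\succeq v}\theta_{|\ell|}.
$$

Put $X=\sigma(g)^2/t$, so that $\mathbb EX=1$. Let $(S_k)_{k\ge0}$ be the random walk with $S_0=0$ and step law given by $\mathbb E\varphi(S_1)=\mathbb E[X\varphi(\log X);X>0]$. Independently of the walk, draw a leaf $\ell$ with probability $a(\ell)$, and define

$$
\Lambda=\sum_{\ell'}a(\ell')\exp\big(S_{|\ell\wedge\ell'|}\big),\qquad
G(r)=\mathbb E\frac{\Lambda}{r+\Lambda}.
$$

The function $G$ is continuous and decreasing with $G(0)=1$. Hence there is a unique $\varepsilon_M\in(0,1)$ such that

$$
\varepsilon_M=G(M\varepsilon_M).
$$

**Theorem 2.** *There are $c,C>0$, depending only on $\sigma$, such that for every architecture and every $M\ge1$,*

$$
c\,\varepsilon_M\le\mathrm{Err}_M\le C\,\varepsilon_M .
$$

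*The lower bound holds at every diagonal entry $x=x'$.*

Since $\Lambda\le4^D$, we have $\varepsilon_M\le2^D/\sqrt M$, which recovers Theorem 1. Because the constants are uniform, the architecture may also vary with $M$.

**Corollary 1.** *Along any sequence of architectures and ensemble sizes, the following are equivalent: (a) $\widehat\Theta_0(x,x)/\theta\to1$ in probability; (b) $\mathrm{Err}_M\to0$; (c) $\Lambda/M\to0$ in probability.*

The walk has drift $h=\mathbb E[X\log X]>0$. Replacing it by its mean gives the combinatorial quantity

$$
B(\ell)=\log\sum_{\ell'}a(\ell')\,e^{h|\ell\wedge\ell'|}.
$$

**Theorem 3.** *Consider any sequence of architectures and ensemble sizes, with $\ell$ drawn from $a$.*

1. *If $(\log M-B(\ell))/\sqrt D\to+\infty$ in probability, then $\mathrm{Err}_M\to0$.*
2. *If $(\log M-B(\ell))/\sqrt D\to-\infty$ in probability, then $\widehat\Theta_0(x,x)/\theta\to0$ in probability.*

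Thus many trees are needed when the leaves that dominate the kernel share a long path. For a rule set, $B(\ell)=hD$.

### 3.2 Change of the NTK during Training

Given data $(x_i,y_i)_{i=1}^N$, we train the normalized model $\tilde f=f/\sqrt\theta$ by gradient flow on $\frac12\|\mathbf e\|^2$, where $\mathbf e_i=\tilde f(x_i)-y_i$. The normalization gives the limiting kernel a unit diagonal, and it depends only on $\mathcal Q$. Write $H=[\Theta(x_i,x_j)]$ and $\widehat H_\tau=[\widehat\Theta_\tau(x_i,x_j)]$.

For results on training, we assume that $\sigma\in C^2$ and that, for some $L\ge1$,

$$
|\dot\sigma(p)|\le L(1+|p|)\,\sigma(p),\qquad|\ddot\sigma(p)|\le L(1+|p|)\,|\dot\sigma(p)|.\tag{S}
$$

The logistic and scaled error functions satisfy (S). Let $\Lambda_k$ be the part of the sum $\Lambda$ with $|\ell\wedge\ell'|\ge k$, and put

$$
\delta_M=\sum_{k=0}^{D-1}(k+1)^4\,\mathbb E\min\big\{1,\sqrt{\Lambda_k/M}\big\}.
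$$

**Theorem 4.** *Assume (S), and assume that $[\mathcal T(x_i,x_j)]$ has smallest eigenvalue $\lambda>0$. Put $\lambda_0=\lambda/(t+\dot t)$. For each $\beta\in(0,1)$ there is $C=C(\sigma,N,\lambda,\|y\|,\beta)$ with the following property. For every architecture and every $M$ with $\varepsilon_M+\delta_M\le1/C$, with probability at least $1-\beta$, for all $\tau\ge0$,*

$$
\|\widehat H_\tau-\widehat H_0\|_F\le C\delta_M\theta,\qquad
\|\mathbf e(\tau)\|\le e^{-\lambda_0\tau/4}\|\mathbf e(0)\|,\qquad
\|\mathbf e(\tau)-e^{-\tau H/\theta}\mathbf e(0)\|\le C(\varepsilon_M+\delta_M).
$$

For a fixed architecture, $\delta_M=O(M^{-1/2})$, which is the rate in [3, Theorem 4].

To bound $\varepsilon_M$ and $\delta_M$ in examples, let $0<q\le1$ and

$$
\gamma_j(q)=(\mathbb EX^{1+q})^j\sum_{|v|=j}a(v)^{1+q}.
$$

From $\Lambda_k\le\sum_{j=k}^{|\ell|}a(\ell_j)e^{S_j}$, subadditivity of $z^q$, and $z/(1+z)\le z^q$, we get

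$$
\mathbb E\Lambda_k^q\le\sum_{j\ge k}\gamma_j(q),\qquad
\varepsilon_M\le\Big(\frac{\mathbb E\Lambda^q}{M^q}\Big)^{\frac1{1+q}},\qquad
\delta_M\le\frac1{\sqrt M}\sum_k(k+1)^4\,\mathbb E\Lambda_k^{1/2}.\tag{1}
$$

For instance, a decision list has at most two nodes at depth $j$, each with $a(v)\le C(j+1)t^j$. Since $\mathbb E\sigma(g)^4<\frac12$, we have $\gamma_j(1)\le C(j+1)^22^{-j}$. Therefore $\varepsilon_M+\delta_M\le C/\sqrt M$ for decision lists of every depth.

## 4 Case Study: Architectures with the Same Limiting NTK

### 4.1 Perfect Binary Trees

For a perfect binary tree, $a(v)=2^{-|v|}$. Thus $\gamma_j(q)=\rho(q)^j$ for $j\le D$, where

$$
\rho(q)=2^{-q}\,\mathbb EX^{1+q}=\frac{2\,\mathbb E\sigma(g)^{2+2q}}{(2t)^{1+q}}.
$$

**Proposition 1.** *The equation $\rho(\kappa)=1$ has a unique positive solution, and $\kappa>\frac12$. For perfect binary trees and $M\ge2$,*

$$
\sup_D\mathrm{Err}_M\asymp\liminf_{D\to\infty}\mathrm{Err}_M\asymp
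\begin{cases}
M^{-1/2},&\kappa>1,\\
(M^{-1}\log M)^{1/2},&\kappa=1,\\
M^{-\kappa/(1+\kappa)},&\kappa<1.
\end{cases}
$$

*At every depth, $\mathrm{Err}_M\le CM^{-1/3}$ and $\delta_M\le CM^{-1/2}$. For the scaled error function, $\kappa>1$ for small $\alpha$, $\kappa<1$ for all $\alpha\ge2$, and $\kappa\to\frac12$ as $\alpha\to\infty$.*

Consequently, no exponent larger than $1/3$ holds for all decision functions. Five of the six values of $\alpha$ in the experiments of [3] lie in the regime $\kappa<1$.

### 4.2 Oblivious Trees

An oblivious tree is a perfect binary tree in which all nodes at the same depth share one weight vector. It has the same limiting NTK as the tree without sharing [2]. Put

$$
Y=\frac{\sigma(g)^2+\sigma(-g)^2}{2t},\qquad h_{\rm ob}=\mathbb E[Y\log Y]>0.
$$

**Proposition 2.** *Consider oblivious trees with $D\to\infty$. If $\liminf D^{-1}\log M>h_{\rm ob}$, then $\mathrm{Err}_M\to0$. If $\limsup D^{-1}\log M<h_{\rm ob}$, then $\widehat\Theta_0(x,x)/\theta\to0$ in probability.*

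At a fixed accuracy, sharing therefore raises the required number of trees from a constant to $e^{(h_{\rm ob}+o(1))D}$.

### 4.3 Non-isomorphic Trees

Take integers $K\ge2$ and $k\ge1$, and a perfect binary tree of depth $d=Kk$. Keep $2^{d-k}$ of its leaves, and extend each of the others by a perfect subtree to depth $D=2d$. We compare two choices.

- The *spread* tree keeps the leftmost leaf below each node of depth $d-k$.
- The *clustered* tree keeps all leaves below one node of depth $k$.

Both have the same $\mathcal Q$, and hence the same limiting NTK.

**Proposition 3.** *There are $K,c,C$, depending only on $\sigma$, such that the following hold.*

1. *For the spread tree, $\mathrm{Err}_M\le CM^{-1/3}$ and $\delta_M\le CM^{-1/2}$ for all $k$ and $M$.*
2. *For the clustered tree with $k\to\infty$ and $M\le e^{cD}$, we have $\widehat\Theta_0(x,x)/\theta\to0$ in probability.*
3. *In the setting of part 2, under (S) and for any fixed data, $\sup_{\tau\le e^{cD}}\|\mathbf e(\tau)-\mathbf e(0)\|\to0$ in probability.*

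Under the assumptions of Theorem 4, a bounded number of spread trees thus fits the data at a rate independent of $D$. Exponentially many clustered trees make no progress for an exponentially long time.

## 5 Discussions

**Application to architecture search.** It was suggested in [3] that a search can skip architectures that duplicate the leaf counts of another. Proposition 3 shows that the choice of representative matters at finite $M$. The values $B(\ell)$ can guide this choice. All of them can be computed in linear time, by one upward pass for $a$ and one downward pass for the sums.

**Relation to multiplicative cascades.** Our proofs compare the kernel of one tree with the mass of a multiplicative cascade [6], and they draw on several established ideas.

- The change of measure along a random path is the size-biasing method of [6, 7].
- Sums over common ancestors appear in Lyons's work on capacity [8]. Moment estimates for cascades on general weighted trees are given in [9].
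- Obtaining cascade tails from the Kesten–Goldie theorem [10, 11] follows [12].
- The equation for $\varepsilon_M$ is a variant of Klass's $K$-function [13].
- Theorem 3 parallels the cutoff for importance sampling in [14].
- The final step for Theorem 4 is the usual continuation argument for lazy training [15].

**Limitations.** Theorem 4 gives a sufficient condition, and we do not claim that $\delta_M$ is sharp. Errors are measured against the diagonal of the kernel, so much smaller off-diagonal entries need not be accurate relative to their own size.

## 6 Conclusions

We have determined, up to constants, how accurately the limiting NTK describes a finite ensemble of soft trees of any architecture. The leaf depths determine the limit, and the depths of common ancestors determine how fast it is reached. Among architectures with the same limit, the required number of trees ranges from a constant to an exponential in the depth.

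## A Proofs

### A.1 Proof of Theorem 2

Fix a unit input $x$ and one tree, and drop the index $m$. The *gates* $g_n=w_n^\top x$ are independent standard Gaussians. Let $X_v=\mu_v^2/t^{|v|}$, and let $\mu_{\ell\setminus n}$ be $\mu_\ell$ with the factor involving $g_n$ removed. Define

$$
W=\frac{\|\nabla f_1(x)\|^2}\theta,\qquad
U=\mathbb E[W\mid w]=\frac1\theta\sum_\ell\Big(\mu_\ell^2+\sum_{n\prec\ell}\dot\sigma(g_n)^2\mu_{\ell\setminus n}^2\Big),
$$

$$
V_v=\sum_{\ell\succeq v}a(\ell)X_\ell,\qquad
V=V_o=\frac1\theta\sum_\ell\Big(\mu_\ell^2+\sum_{n\prec\ell}\frac{\dot t}t\mu_\ell^2\Big).
$$

The variables $W,U,V$ have mean one, and their laws do not depend on $x$. The ratio $\overline W=\widehat\Theta_0(x,x)/\theta$ is the average of $M$ independent copies $W_m$ of $W$.

Call $\phi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing with $\phi(0)=0$. Then $\phi(bz)\le b\phi(z)$ for $b\ge1$, and the reverse inequality holds for $b\le1$. Write $\psi(z)=z/(1+z)$.

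**Reduction to a cascade.**

**Lemma 1.** *For admissible $\phi$, we have (a) $\mathbb E[W\phi(W)\mid w]\le4U\phi(U)$ and (b) $\mathbb E[U\phi(U)]\asymp\mathbb E[V\phi(V)]$.*

*Proof.* (a) Given $w$, we have $W=c_0+\pi^\top\mathbf A\pi$ with $c_0\ge0$ and $\mathbf A$ positive semidefinite. Hence

$$
\mathbb E[W^2\mid w]=U^2+2\|\mathbf A\|_F^2\le3U^2.\tag{A.1}
$$

Now use $\phi(W)\le(1+W/U)\phi(U)$. If $U=0$, then $W=0$ and there is nothing to prove.

(b) Let $L_0\ge1$ bound $|\dot\sigma|$. Since $\sigma$ is absolutely continuous and passes from $\frac14$ to $\frac34$, there is $b\in(0,1)$ such that the event

$$
\min\{\sigma(g)^2,\ \sigma(-g)^2,\ \dot\sigma(g)^2/L_0^2\}\ge b
$$

has probability at least $b$. Suppose that

$$
Z=c_0+c_1\sigma(g)^2+c_2\sigma(-g)^2+c_3\dot\sigma(g)^2,\qquad c_i\ge0,\tag{A.2}
$$

and put $Z^+=c_0+c_1+c_2+c_3L_0^2$. Then $Z\le Z^+$ always, and $Z\ge bZ^+$ on the event above. For each $\omega\in\{\sigma(g)^2,\sigma(-g)^2,\dot\sigma(g)^2\}$, it follows that

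$$
b^3\phi(Z^+)\le\mathbb E[\omega\phi(Z)]\le L_0^2\phi(Z^+),\qquad
\mathbb E[Z\phi(Z)]\ge b^3Z^+\phi(Z^+).\tag{A.3}
$$

As functions of any one gate, both $U$ and $V$ have the form (A.2). Conditioning on the other gates gives, for $Z\in\{U,V\}$ and $n\prec\ell$,

$$
\mathbb E[\dot\sigma(g_n)^2\mu_{\ell\setminus n}^2\phi(Z)]\asymp\mathbb E[\mu_\ell^2\phi(Z)].
$$

Summing yields $\mathbb E[U\phi(Z)]\asymp\mathbb E[V\phi(Z)]$.

For $0<\eta\le1$, separating the cases $V\le\eta U$ and $V>\eta U$ gives $V\phi(U)\le\eta U\phi(U)+\eta^{-1}V\phi(V)$. With $\eta=1/(2C)$,

$$
\mathbb E[U\phi(U)]\le C\,\mathbb E[V\phi(U)]\le\tfrac12\mathbb E[U\phi(U)]+2C^2\,\mathbb E[V\phi(V)].
$$

All terms are finite, so one direction follows. Exchanging $U$ and $V$ gives the other. ∎

**Reduction to one path.** Define a probability measure on pairs consisting of a leaf and a gate configuration by

$$
\mathbb E^*[F]=\sum_\ell\mathbb E\big[a(\ell)X_\ell\,F(\ell,(g_n))\big].
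$$

Under $\mathbb P^*$, the leaf has law $a$. Given the leaf, the gates are independent, and those off its path are standard Gaussian. By the symmetry of $\sigma$, $(\log X_{\ell_j})_{j\le|\ell|}$ has the law of $(S_j)_{j\le|\ell|}$.

Write $v'$ for the sibling of $v$, and omit terms involving a missing sibling. We can then realize $\Lambda_k$ under $\mathbb P^*$ as

$$
\Lambda_k=\mathbf 1_{\{|\ell|\ge k\}}\Big(a(\ell)X_\ell+\sum_{j=k+1}^{|\ell|}a(\ell_j')X_{\ell_{j-1}}\Big),\qquad\Lambda=\Lambda_0.
$$

Let $\mathcal F_v$ be generated by the gates at the strict ancestors of $v$. Then $\mathcal F_v=\mathcal F_{v'}$ and $\mathbb E[V_v\mid\mathcal F_v]=a(v)X_v$. For any nonnegative function $F$ of the gates,

$$
\mathbb E^*[F;\ \ell\succeq v]=\mathbb E[V_vF].\tag{A.4}
$$

**Lemma 2.** *(a) For admissible $\phi$ and $k\ge0$, $\sum_{|v|=k}\mathbb E[V_v\phi(V_v)]\le4\,\mathbb E\phi(\Lambda_k)$. (b) For $r>0$, $\mathbb E[V\psi(V/r)]\ge c\,G(r)$.*

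*Proof.* (a) By (A.4), the sum equals $\mathbb E^*[\phi(V_{\ell_k});|\ell|\ge k]$. Given $\ell$ and the gates on its path, the mean of $V_{\ell_k}$ is

$$
a(\ell)X_\ell+\sum_{j>k}a(\ell_j')X_{\ell_j'}\le4\Lambda_k,
$$

because $X_{\ell_j'}\le X_{\ell_{j-1}}/t$. Apply Jensen's inequality.

(b) Put

$$
z_v=\frac{a(v)X_v}r,\qquad u_v=\mathbb E[1-e^{-V_v/r}\mid\mathcal F_v],\qquad\Delta=\mathbb E[V(1-e^{-V/r})].
$$

Note that $\Delta\le2\,\mathbb E[V\psi(V/r)]$. The subtrees off the path are conditionally independent. Using $1-u\le e^{-u}$ and $1-e^{-z}\ge\psi(z)$, we get

$$
\Delta=\mathbb E^*\Big[1-e^{-z_\ell}\prod_j(1-u_{\ell_j'})\Big]\ge\mathbb E^*\psi\Big(z_\ell+\sum_ju_{\ell_j'}\Big).\tag{A.5}
$$

Call $v$ *bad* if $u_v<z_v/2$, and *good* otherwise. A good node satisfies $z_v\le2u_v\le2$. Let $\mathcal B_v\in\mathcal F_v$ be the event that $v$ is bad and all its strict ancestors are good.

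Since $z(1-e^{-z})\ge z-(1-e^{-z})$, a bad node satisfies

$$
\mathbb E[V_v(1-e^{-V_v/r})\mid\mathcal F_v]\ge r(z_v-u_v)\ge\tfrac12a(v)X_v.
$$

The nodes for which $\mathcal B_v$ occurs have disjoint subtrees, so $\sum_vV_v\mathbf 1_{\mathcal B_v}\le V$. Therefore

$$
p_*:=\mathbb P^*(\text{the path contains a bad node})=\sum_v\mathbb E[a(v)X_v;\mathcal B_v]\le2\Delta.
$$

If the whole path is good, then $\mathcal B_{\ell_j'}$ occurs for every bad sibling $\ell_j'$. By (A.4) and the identity $a(v)X_vz_{v'}=z_va(v')X_{v'}$,

$$
\mathbb E^*\Big[\sum_{j:\ \ell_j'\text{ bad}}z_{\ell_j'};\ \text{path good}\Big]
\le\sum_v\mathbb E\big[z_va(v')X_{v'};\ v\text{ good},\ \mathcal B_{v'}\big]\le2p_*.
$$

Let $\Lambda'=r(z_\ell+\sum_jz_{\ell_j'})$. If the path contains a bad node, bound $\psi(\Lambda'/r)$ by $1$. Otherwise bound it by

$$
2\psi\Big(z_\ell+\sum_ju_{\ell_j'}\Big)+\sum_{j:\ \ell_j'\text{ bad}}z_{\ell_j'}.
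$$

Together with (A.5), this gives

$$
\mathbb E^*\psi(\Lambda'/r)\le p_*+2\Delta+2p_*\le8\Delta.\tag{A.6}
$$

It remains to replace $\Lambda'$ by $\Lambda$. Fix $\ell$, $j$, and every gate except the one at $\ell_{j-1}$, and put $s=s_{\ell_j}$. Then $X_{\ell_j'}=X_{\ell_{j-1}}(1-s)^2/t$. Moreover, $\chi(s):=X_\ell/(r+\Lambda)$ has the form $c_0s^2/(c_1+c_2s^2)$ with $c_1>0$ and $c_0,c_2\ge0$. Thus $s^2\chi(1)\le\chi(s)\le\chi(1)$, and

$$
\mathbb E[(1-s)^2\chi(s)]\ge\mathbb E[s^2(1-s)^2]\;\mathbb E\chi(s).
$$

Apply this to each sibling term of $\Lambda'$. The leaf terms of $\Lambda'$ and $\Lambda$ agree, so

$$
c\,G(r)\le\mathbb E^*\frac{\Lambda'}{r+\Lambda}\le4\,\mathbb E^*\psi(\Lambda'/r),
$$

where the last step uses $\Lambda'\le4\Lambda$. Now (A.6) proves (b). ∎

The function $z\psi(z/r)=z^2/(r+z)$ is convex, so its expectation at $W$ is at least its expectation at $U$. Lemmas 1 and 2 therefore give

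$$
G_W(r):=\mathbb E\frac{W^2}{r+W}\asymp G(r)\qquad(r>0).\tag{A.7}
$$

**Lemma 3.** $\mathbb E|W-1|\ge c$.

*Proof.* Write $\mathbb E[W\mid g_o]=c_1\sigma(g_o)^2+c_2\sigma(-g_o)^2+c_3\dot\sigma(g_o)^2$, where the last term comes from the derivative at the root. No combination of $s^2$ and $(1-s)^2$ equals $1$ on all of $(0,1)$. Hence the $L^1$ distance $c'$ from $1$ to the span of $\sigma(\pm g)^2$ is positive, and

$$
\mathbb E|W-1|\ge c'-c_3\dot t.
$$

The root contributes to $\mathbf A$ a positive semidefinite matrix of rank at most one, whose trace has mean $c_3\dot t$. So $\mathbb E\lambda_{\max}(\mathbf A)\ge c_3\dot t$. Given $w$, diagonalize $\mathbf A$ and condition on all Gaussian coordinates except the leading one. This gives

$$
\mathbb E|W-1|\ge c''c_3\dot t,\qquad c''=\inf_{z\in\mathbb R}\mathbb E|g^2-z|>0.
$$

The two bounds imply $\mathbb E|W-1|\ge c'c''/(1+c'')$. ∎

**Upper bound.** Let $Z=\langle\nabla f_1(x),\nabla f_1(x')\rangle/\theta$. By Cauchy–Schwarz, $|Z|$ is at most the larger of two variables with the law of $W$. Thus $\mathbb E[Z^2/(r+|Z|)]\le2G_W(r)$. Splitting $Z$ at $|Z|=r$, the expected error of an average of $M$ copies is at most

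$$
\big(\mathbb E[Z^2;|Z|\le r]/M\big)^{1/2}+2\,\mathbb E[|Z|;|Z|>r].
$$

Consequently

$$
\mathrm{Err}_M\le2\sqrt{rG_W(r)/M}+8G_W(r).\tag{A.8}
$$

Taking $r=M\varepsilon_M$ and using (A.7) gives $\mathrm{Err}_M\le C\varepsilon_M$.

**Lower bound.** Let $R=(\sum_mW_m^2)^{1/2}$ and $r=\mathbb ER$. Let $R_{-m}$ be defined like $R$ with $W_m$ omitted. Then $R\ge\sum_mW_m^2/(W_m+R_{-m})$, with $0/0=0$. Independence, Jensen's inequality in $R_{-m}$, and $\mathbb ER_{-m}\le r$ give

$$
r\ge MG_W(r)\ge cMG(r).
$$

Either $r\ge M\varepsilon_M$, or $G(r)\ge G(M\varepsilon_M)=\varepsilon_M$. In both cases $r\ge cM\varepsilon_M$.

Put $r'=\mathbb E(\sum_m(W_m-1)^2)^{1/2}$. Cauchy–Schwarz and Lemma 3 give $r'\ge c\sqrt M$, so $r\le r'+\sqrt M\le Cr'$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum Z_m|\ge c\,\mathbb E(\sum Z_m^2)^{1/2}$ for independent centered variables, with an absolute constant. Hence $\mathbb E|\overline W-1|\ge cr'/M\ge c\,\varepsilon_M$. ∎

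### A.2 Proofs of Corollary 1 and Theorem 3

**Corollary 1.** Since $\overline W\ge0$ has mean one, $\mathbb E|\overline W-1|=2\,\mathbb E(1-\overline W)_+$. So (a) is equivalent to convergence in $L^1$. By Theorem 2, both (a) and (b) are equivalent to $\varepsilon_M\to0$.

If $\varepsilon_M\to0$, then $G(M)\le\varepsilon_M\to0$, which is (c). Conversely, (c) gives $G(\eta M)\to0$ for every $\eta>0$, and $G(\eta M)\le\eta$ implies $\varepsilon_M\le\eta$. ∎

**Theorem 3.** The step $S_1$ is bounded above and satisfies $\mathbb Ee^{-S_1}\le1$. It therefore has exponential moments near zero. By Kolmogorov's maximal inequality,

$$
|\log\Lambda-B(\ell)|\le\max_{k\le D}|S_k-hk|=O_{\mathbb P}(\sqrt D).\tag{A.9}
$$

Part 1 follows from Corollary 1.

For part 2, note that $\dot\sigma=0$ at every point of differentiability where $\sigma\in\{0,1\}$. Thus, with $0/0=0$, we have almost surely

$$
U=\sum_\ell a(\ell)X_\ell R_\ell,\qquad
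R_\ell=\frac{1+\sum_{j=1}^{|\ell|}\dot\sigma(g_{\ell_{j-1}})^2/s_{\ell_j}^2}{1+|\ell|\,\dot t/t}.
$$

Under $\mathbb P^*$ and given $\ell$, the variable $R_\ell$ is a convex combination of $1$ and copies of a fixed variable with mean one. Hence $R_\ell$ is uniformly integrable over all architectures.

Call a tree *exceptional* if $a(v)X_v\ge r$ at some node. Let $\mathcal C_v\in\mathcal F_v$ be the event that this holds at $v$ and at no strict ancestor of $v$. Then

$$
\mathbb P(\text{exceptional})\le\frac1r\sum_v\mathbb E[a(v)X_v;\mathcal C_v]=\frac1r\sum_v\mathbb E[V_v;\mathcal C_v]\le\frac1r.
$$

Also $\mathbb E[W;\text{not exceptional}]\le\mathbb E^*[R_\ell;\mathcal E_r]$, where $\mathcal E_r=\{\max_ja(\ell_j)X_{\ell_j}<r\}$. A union bound over the trees yields

$$
\mathbb E\min\{1,\overline W\}\le M/r+\mathbb E^*[R_\ell;\mathcal E_r].\tag{A.10}
$$

On $\mathcal E_r$ we have $\Lambda\le(D+1)r$. The hypothesis and (A.9) imply that $\Lambda/((D+1)M)\to\infty$ in probability. For fixed $\eta>0$ and $r=M/\eta$, we therefore get $\mathbb P^*(\mathcal E_r)\to0$. By uniform integrability, the right side of (A.10) tends to $\eta$. Let $\eta\to0$. ∎

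### A.3 Proof of Theorem 4

The loss is nonnegative and $C^2$, so its gradient flow exists for all time. Put $I(\tau)=\int_0^\tau\|\mathbf e\|$.

Consider one tree. Let $\xi_u$ be its parameter at a node $u$, and let $J_u^i=\partial\tilde f(x_i)/\partial\xi_u$. Let $\mathbf J_v$ stack the $J_u^i$ over all $u\succeq v$ and all $i$. Define

$$
\zeta_n=2+\max_i|w_n(0)^\top x_i|,\qquad
\Gamma(\tau)=\max_\ell\sum_{n\prec\ell}\zeta_n\|\mathbf J_n(\tau)\|.
$$

**Lemma 4.** *If $8L\Gamma(0)I(\tau)\le1$, then for every node $v$,*

$$
\|\mathbf J_v(\tau)-\mathbf J_v(0)\|\le8L\Gamma(0)I(\tau)\,\|\mathbf J_v(0)\|.
$$

*Proof.* If $\Gamma(0)=0$, the tree does not move. Otherwise, work up to the first time at which $\Gamma=2\Gamma(0)$ or some $w_n$ has moved by distance $1$. Until then, $1+|w_n^\top x_i|\le\zeta_n$.

Let $j_u=(\sum_i\|J_u^i\|^2)^{1/2}$, so that $\|\partial_\tau\xi_u\|\le\|\mathbf e\|j_u$. Let $F_v^i$ be $(M\theta)^{-1/2}$ times the output of the subtree rooted at $v$ on input $x_i$. Then

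$$
J_\ell^i=\frac{\mu_\ell(x_i)}{\sqrt{M\theta}},\qquad
J_n^i=\mu_n(x_i)\,\dot\sigma(w_n^\top x_i)\,\big(F^i_{{\rm left}(n)}-F^i_{{\rm right}(n)}\big)\,x_i,
$$

where a missing child contributes zero. We split $\partial_\tau J_u^i$ into two parts.

The first part differentiates the factors $\sigma$ and $\dot\sigma$. By (S), its norm is at most

$$
L\|\mathbf e\|\,\|J_u^i\|\sum_{n\preceq u}\zeta_nj_n\le L\|\mathbf e\|\,\Gamma\,\|J_u^i\|.
$$

The second part occurs at an internal node $n$ and differentiates the subtree outputs. For either child $v$ of $n$, (S) gives $\mu_n(x_i)|\dot\sigma(w_n^\top x_i)|\le L\zeta_n\mu_v(x_i)$. Moreover,

$$
\mu_v(x_i)\,\partial_\tau F_v^i=\sum_{u\succeq v}\langle J_u^i,\partial_\tau\xi_u\rangle.
$$

So the second part has norm at most $L\zeta_n\|\mathbf e\|\sum_{u\succ n}\|J_u^i\|j_u$. By Cauchy–Schwarz, its Euclidean norm over $i$ is at most $L\zeta_n\|\mathbf e\|\|\mathbf J_n\|^2$. For any node $v$,

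$$
\sum_{n\succeq v}\zeta_n^2\|\mathbf J_n\|^4=\sum_{u\succeq v}j_u^2\sum_{v\preceq n\preceq u}\zeta_n^2\|\mathbf J_n\|^2\le\Gamma^2\|\mathbf J_v\|^2.
$$

Combining the two parts gives $\|\partial_\tau\mathbf J_v\|\le2L\|\mathbf e\|\Gamma\|\mathbf J_v\|$. By Grönwall's inequality,

$$
\|\mathbf J_v(\tau)-\mathbf J_v(0)\|\le\big(e^{4L\Gamma(0)I(\tau)}-1\big)\|\mathbf J_v(0)\|.
$$

The exponent is at most $\frac12$. Hence $\Gamma\le\sqrt e\,\Gamma(0)<2\Gamma(0)$, and each $w_n$ moves by at most $2\Gamma(0)I(\tau)\le\frac14$. The stopping time is therefore not reached. Finally, $e^z-1\le2z$ on $[0,\frac12]$. ∎

Write $\Gamma_m$ for the value of $\Gamma(0)$ in tree $m$, and let $\Psi(z)=z^3/(1+z)$.

**Lemma 5.** $\mathbb E\sum_m\Psi(\Gamma_m)\le C\delta_M$, *with $C=C(\sigma,N)$.*

*Proof.* The function $\Psi$ is convex and increasing, $\Psi(0)=0$, and $\Psi(bz)\le b^3\Psi(z)$ for $b\ge1$. We have $\Gamma(0)\le\sum_k\max_{|n|=k}\zeta_n\|\mathbf J_n\|$. Jensen's inequality with weights $1/((k+1)(k+2))$ gives

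$$
\Psi(\Gamma(0))\le4\sum_{k<D}(k+1)^4\sum_{|n|=k}\Psi(\zeta_n\|\mathbf J_n\|).
$$

Let $W_n^i=M\sum_{u\succeq n}\|J_u^i\|^2$ and $\phi(z)=\psi(\sqrt{z/M})$, which is admissible. Then

$$
M\,\Psi(\zeta_n\|\mathbf J_n\|)\le N^{3/2}\zeta_n^3\sum_iW_n^i\phi(W_n^i).
$$

Fix $i$ and a node $n$ of depth $k$, and use the notation of A.1 at the input $x_i$. Let a superscript $(n)$ refer to the subtree rooted at $n$, viewed as an architecture. Then $W_n^i=\eta W^{(n)}$, where $\eta=\mu_n^2\theta^{(n)}/\theta$ is independent of that subtree. We condition on $\eta$ and apply three estimates:

- Lemma 1(a) replaces $W^{(n)}$ by $U^{(n)}$.
- As a function of $g_n$, $\eta U^{(n)}$ has the form (A.2). The bound $Z\le Z^+$, the last inequality of (A.3), and $\mathbb E\zeta_n^3\le C$ remove the factor $\zeta_n^3$.
- Lemma 1(b) replaces $U^{(n)}$ by $V^{(n)}$.

Each step costs a constant factor. Since $t^k\theta_{d-k}\le\theta_d$, we have $\eta V^{(n)}\le V_n$. Therefore

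$$
\mathbb E[\zeta_n^3W_n^i\phi(W_n^i)]\le C\,\mathbb E[V_n\phi(V_n)].
$$

Sum over $|n|=k$, apply Lemma 2(a), and use $\phi(z)\le\min\{1,\sqrt{z/M}\}$. ∎

**Smallest eigenvalue.** Let $P$ be positive semidefinite with constant diagonal $p$. By the Schur product theorem, the entrywise product of $P$ and $[\mathcal T(x_i,x_j)]$ has smallest eigenvalue at least $\lambda p$. In Theorem 1, a leaf of depth $d\ge2$ thus contributes a matrix with smallest eigenvalue at least $\lambda\theta_d/t$. For a leaf of depth one, the bound is $\lambda=\lambda_0\theta_1$. Hence $\lambda_{\min}(H/\theta)\ge\lambda_0$.

**Completion of the proof.** Constants may now depend on the quantities listed in the theorem. At initialization, $\mathbb E\tilde f(x_i)^2\le1$. By Theorem 2, Lemma 5 and Markov's inequality, with probability at least $1-\beta$,

$$
\|\mathbf e(0)\|\le C_1,\qquad\|\widehat H_0-H\|_F\le C_1\varepsilon_M\theta,\qquad\sum_m\Psi(\Gamma_m)\le C_1\delta_M.
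$$

Put $I_*=4C_1/\lambda_0$. If $\varepsilon_M+\delta_M$ is small enough, then on this event

$$
\lambda_{\min}(\widehat H_0/\theta)\ge\frac{\lambda_0}2,\qquad\max_m\Gamma_m\le\min\Big\{1,\frac1{8LI_*}\Big\},\qquad\sum_m\Gamma_m^3\le2C_1\delta_M.
$$

The residual satisfies $\partial_\tau\mathbf e=-\widehat H_\tau\mathbf e/\theta$. As long as $\lambda_{\min}(\widehat H_\tau/\theta)\ge\lambda_0/4$, the stated decay holds and $I(\tau)\le I_*$. Since $\|\mathbf J_o(0)\|\le\Gamma_m$ in tree $m$, Lemma 4 gives

$$
\|\widehat H_\tau-\widehat H_0\|_F/\theta\le24LI_*\sum_m\Gamma_m^3\le48LI_*C_1\delta_M.
$$

For small $\delta_M$ this is less than $\lambda_0/4$, so the eigenvalue condition persists for all time. This proves the first two claims. By variation of constants, the left side of the third is at most $I_*\sup_\tau\|\widehat H_\tau-H\|_F/\theta\le C(\varepsilon_M+\delta_M)$. ∎

### A.4 Proof of Proposition 1

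**The exponent.** Put $s=\sigma(g)$ and $\nu=s(1-s)$. The identities $s^2+(1-s)^2=1-2\nu$ and $s^3+(1-s)^3=1-3\nu$, together with Bernoulli's inequality, give

$$
\rho(\tfrac12)=\frac{1-3\,\mathbb E\nu}{(1-2\,\mathbb E\nu)^{3/2}}<1.
$$

By (1) and Theorem 2, this proves $\mathrm{Err}_M\le CM^{-1/3}$ and $\delta_M\le CM^{-1/2}$.

We have $\rho(q)=\mathbb EA^q$ for $A=e^{S_1}/2$. This function is strictly convex, and $\rho(0)=1$. It tends to infinity because $s^2>2t$ with positive probability. So $\kappa$ exists, is unique, and exceeds $\frac12$.

**The exact rate.** We use the following case of the Kesten–Goldie theorem [10; 11, Theorem 4.1]. Suppose that $A>0$, $\log A$ is nonarithmetic, $\mathbb EA^\kappa=1$, and $\mathbb E[A^\kappa\log^+A]<\infty$ for some $\kappa>0$. For independent copies $A_j$ of $A$, the sum $\Pi=\sum_{k\ge0}A_1\cdots A_k$ is then almost surely finite, and $r^\kappa\,\mathbb P(\Pi>r)$ has a positive finite limit as $r\to\infty$.

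Our $A$ is bounded and its support is an interval, so the theorem applies to $\Pi=\sum_k2^{-k}e^{S_k}$. For $r\ge2$,

$$
\mathbb E\psi(\Pi/r)\asymp\frac1r\int_0^r\mathbb P(\Pi>u)\,du\asymp
\begin{cases}r^{-1},&\kappa>1,\\ r^{-1}\log r,&\kappa=1,\\ r^{-\kappa},&\kappa<1.\end{cases}
$$

For the perfect binary tree of depth $D$,

$$
\Lambda=\frac12\sum_{k<D}2^{-k}e^{S_k}+2^{-D}e^{S_D}.
$$

Thus $\Lambda\le\Pi$, and $\Lambda\to\Pi/2$ almost surely as $D\to\infty$. It follows that $\varepsilon_M$ is at most the fixed point defined by $\Pi$, and converges to the one defined by $\Pi/2$. Solving $\varepsilon\asymp\mathbb E\psi(\Pi/(M\varepsilon))$ and applying Theorem 2 gives the three rates.

**The scaled error function.** Since $s^4+(1-s)^4=1-4\nu+2\nu^2$, the sign of $\kappa-1$ is the sign of $2(\mathbb E\nu)^2-\mathbb E\nu^2$. As $\alpha\to0$, we have $\nu\to\frac14$, so $\kappa>1$ for small $\alpha$.

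Put $z=1+4\alpha^2$. The closed form $t=\frac14+\frac1{2\pi}\arcsin\frac{2\alpha^2}{1+2\alpha^2}$ from [2] gives

$$
\mathbb E\nu=\tfrac12-t=\frac1\pi\arctan z^{-1/2}\le\frac1{\pi\sqrt z}.
$$

Comparing the Gaussian measure of a square with that of a disc of equal area gives Pólya's inequality $\operatorname{erf}(p)^2\le1-e^{-4p^2/\pi}$. Hence

$$
\mathbb E\nu^2\ge\frac1{16}\Big(1+\frac{16\alpha^2}\pi\Big)^{-1/2}\ge\frac{\sqrt\pi}{32\sqrt z}.
$$

This exceeds $2/(\pi^2z)$ when $z\ge17$. So $\kappa<1$ for $\alpha\ge2$.

Finally, fix $q>\frac12$, and put $p=2+2q$ and $s(u)=\frac12(1+\operatorname{erf}u)$. A change of variables and dominated convergence show that $\alpha\sqrt{2\pi}\,(1-2\,\mathbb E\sigma(g)^p)\to\int(1-s^p-(1-s)^p)\,du$, and likewise with $2$ in place of $p$. Therefore

$$
\lim_{\alpha\to\infty}\alpha\sqrt{2\pi}\,\log\rho(q)=\int_{\mathbb R}\big(s^p+(1-s)^p-1+p\,s(1-s)\big)\,du.
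$$

The integrand is strictly convex in $p$ and vanishes at $p=2$ and $p=3$, so it is positive for $p>3$. Thus $\kappa<q$ for large $\alpha$, which proves $\kappa\to\frac12$. ∎

### A.5 Proof of Proposition 2

Define $W$ and $U=\mathbb E[W\mid w]$ as before. The proofs of (A.1) and (A.8) remain valid with shared weights. With one gate $g_j$ per level, and $Y_j$ the corresponding copy of $Y$,

$$
\theta U=(2t)^D\prod_jY_j+(2t)^{D-1}\sum_j2\dot\sigma(g_j)^2\prod_{i\ne j}Y_i.
$$

So $U$ is a convex combination of $D+1$ products of $D$ independent factors with mean one. In each product, all factors are copies of $Y$, except for at most one bounded factor. Also $q^{-1}\log\mathbb EY^{1+q}\to h_{\rm ob}$ as $q\to0$ from either side.

For $0<q\le1$, (A.1) and convexity give $\mathbb EW^{1+q}\le C(\mathbb EY^{1+q})^D$. Under the first hypothesis and for small $q$, we obtain $G_W(\eta M)\le(\eta M)^{-q}\,\mathbb EW^{1+q}\to0$ for fixed $\eta>0$. Then (A.8) gives $\mathrm{Err}_M\to0$.

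For $0<q<1$, subadditivity and Jensen's inequality give

$$
\mathbb E\overline W^{\,1-q}\le M^q\,\mathbb EU^{1-q}\le M^q(D+1)(\mathbb EY^{1-q})^{D-1}.
$$

Under the second hypothesis, this tends to zero for small $q$. ∎

### A.6 Proof of Proposition 3

Put $\rho_0=\rho(\frac12)<1$. Choose $K\ge2$ such that $(2t)^K\le\frac14$ and $2\rho_0^{K-1}\le1$.

**Spread tree.** The subtrees rooted at depth $d-k$ are identical. Hence $a(v)=2^{-|v|}$ for $|v|\le d-k$, and $\gamma_j(\frac12)=\rho_0^j$ in this range.

At greater depths, $a(v)\le2^{k-|v|}$. Indeed, $a(v)\le2^{k-d}$ down to depth $d$, and below that $a$ halves at each step. So for $j\ge d-k=(K-1)k$,

$$
\gamma_j(\tfrac12)\le(\mathbb EX^{3/2})^j\max_{|v|=j}a(v)^{1/2}\le2^{k/2}\rho_0^j\le\rho_0^{j/2}.
$$

Part 1 follows from (1) and Theorem 2.

**Clustered tree at initialization.** Let $v$ be the chosen node of depth $k$. There are at most $2^{2d}$ deep leaves, and $\theta_{2d}\le2t^d\theta_d$. Thus

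$$
1-a(v)\le\frac{2^{2d}\theta_{2d}}{2^{d-k}\theta_d}\le2^{k+1}(2t)^{Kk}\le2^{1-k}.
$$

Take $k\ge2$ and $r=\frac12e^{hk/2}$. Chernoff's inequality gives

$$
\mathbb P^*(\mathcal E_r)\le2^{1-k}+\mathbb P(S_k<hk/2)\le Ce^{-c'k}
$$

for some $c'>0$. Choose $c\le h/(8K)$. Then $M\le e^{cD}$ implies $M/r\le2e^{-hk/4}$. Part 2 follows from (A.10) and the uniform integrability of $R_\ell$.

**Clustered tree during training.** Under (S), $\dot\sigma(g)^2/\sigma(\pm g)^2\le L^2(1+|g|)^2$, so $\mathbb E^*R_\ell^2\le C$. Cauchy–Schwarz in (A.10) gives $\mathbb E\min\{1,\overline W\}\le Ce^{-c_1D}$, with $c_1>0$ independent of the choice of $c\le h/(8K)$.

With probability tending to one, we therefore have

$$
\operatorname{tr}\widehat H_0/\theta\le e^{-c_1D/2},\qquad\|\mathbf e(0)\|\le D,\qquad\zeta_n\le D\ \text{ at all nodes of all trees}.
$$

The first two bounds follow from Markov's inequality. The third is a union bound over at most $NM2^D$ standard Gaussians. Consequently $\Gamma_m\le D^2e^{-c_1D/4}$ for every $m$.

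Decrease $c$ so that $c<c_1/4$. The loss is nonincreasing, so $I(\tau)\le De^{cD}$ for $\tau\le e^{cD}$. For large $D$, Lemma 4 applies to every tree on this interval and gives $\operatorname{tr}\widehat H_\tau\le4\operatorname{tr}\widehat H_0$. Integrating $\partial_\tau\mathbf e=-\widehat H_\tau\mathbf e/\theta$ yields

$$
\sup_{\tau\le e^{cD}}\|\mathbf e(\tau)-\mathbf e(0)\|\le4D\,e^{(c-c_1/2)D}\longrightarrow0.\qquad∎
$$
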